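# Feedback sets in linear systems and total dual integrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback set of a system of strict homogeneous linear inequalities is a set of inequalities whose removal leaves a solvable system. We characterize the real matrices for which the covering system for feedback sets is totally dual integral whenever each row is made into either a strict inequality, in either direction, or an equation that may not be removed. These matrices are described by three types of excluded minor. They are built by direct sums and 2-sums from cographic matrices, matrices of corank at most two, whirls of positive gain, and the graph $K_5$ treated by Applegate, Cook and McCormick. The property is not determined by the matroid of the matrix. For rational matrices it can be tested in polynomial time.

*total dual integrality * infeasible subsystems * matroids*

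## 1. Introduction

Let $A$ be a real matrix with rows $a_e$, $e\in E$. A *directed circuit* of $A$ is a minimal set $C\subseteq E$ such that the inequalities $a_ex<0$, $e\in C$, have no common solution. A *feedback set* is a set of rows meeting every directed circuit. Feedback sets are the 0–1 solutions of

$$
\sum\{z_e: e\in C\}\geqslant 1\quad\text{for each directed circuit } C,\qquad z\geqslant 0. \tag{1}
$$

For nonnegative integral weights $w$, let $\tau(w)$ be the least weight of a feedback set. Let $\nu(w)$ be the largest size of a *packing*, that is, a list of directed circuits using each row $e$ at most $w_e$ times, and let $\nu^*(w)$ be the fractional packing number. System (1) defines an integral polyhedron if and only if $\tau(w)=\nu^*(w)$ for all $w$. It is totally dual integral if and only if $\tau(w)=\nu(w)$ for all $w$ (see Edmonds and Giles [9]).

When the rows are the forms $x_i-x_j$ given by the arcs $ij$ of a directed graph, these terms have their usual meaning. Lucchesi and Younger [14] proved that (1) is then totally dual integral for every orientation of a planar graph. Barahona and Mahjoub [4] reduced the case of graphs with no $K_{3,3}$ minor to that of $K_5$, which Applegate, Cook and McCormick [2] settled by computer (see also [3]). Later work includes a characterization for tournaments [6] and one for node-disjoint circuits [12]. Minimal infeasible subsystems of general linear systems are studied in [1, 11], and the parity of directed circuits in regular matroids in [13].

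The paper [2] treats feedback sets in graphs alongside general linear systems in which some inequalities are set to equality. This suggests a question that does not seem to have been considered. *For which matrices is (1) totally dual integral, no matter which rows are set to equality and how the others are directed?* In particular, is $K_5$ one of many exceptional cases? Seymour [17] answered a question of the same kind for undirected flows.

In Section 2 we state the answer. There are two infinite families beyond those covered by the Lucchesi–Younger theorem, and $K_5$ is the only sporadic case. Sections 3 and 4 contain the proof, which uses the theorem of [2] on $K_5$. Section 5 gives a polynomial-time test. In Section 6 we show that the equations can be left out of the question for totally unimodular matrices, but not in general.

## 2. The characterization

We write $M(A)$ for the matroid of linear dependence among the rows of $A$, and follow Oxley [16] for matroid terminology. The *corank* of $A$ is the number of rows minus the rank. By Gordan's theorem, the directed circuits are the supports of the extreme rays of the cone $\{y\geqslant0: yA=0\}$. Each is a circuit of $M(A)$.

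An *orientation* of $A$ is obtained by multiplying some rows by $-1$. For $T\subseteq E$, let $A/T$ consist of the forms $a_e$, $e\notin T$, restricted to the subspace $\{x:A_Tx=0\}$. The orientations of $A/T$ thus describe the systems

$$
A_Tx=0,\qquad \pm a_ex<0\quad(e\notin T), \tag{2}
$$

in which the equations must be kept. A *minor* of $A$ is obtained from some $A/T$ by deleting rows. Deleting a row has the same effect on $\tau$, $\nu$ and $\nu^*$ as giving it weight 0. A zero row is a directed circuit by itself and affects none of our questions, so we discard zero rows whenever they arise.

We identify two matrices if their rows satisfy the same linear relations after being permuted and multiplied by nonzero scalars. This does not change the collection of systems (1) arising from their orientations. The *dual* $A^*$ is a matrix whose columns span $\{y:yA=0\}$. The minors of $A^*$ are the duals of the minors of $A$.

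Suppose $E$ is partitioned into $E_1$ and $E_2$, whose rows span subspaces $U_1$ and $U_2$. If $U_1\cap U_2=\{0\}$, then $A$ is the *direct sum* of $A_{E_1}$ and $A_{E_2}$. If $U_1\cap U_2$ is spanned by a nonzero vector $p$, then $A$ is the *2-sum* of $A_1$ and $A_2$, where $A_i$ is $A_{E_i}$ with the extra row $p$.

For $r\geqslant2$ and $\gamma\neq0$, let $W_r(\gamma)$ have the $2r$ rows

$$
x_1,\ \ldots,\ x_r,\qquad x_1-x_2,\ \ldots,\ x_{r-1}-x_r,\ \ x_r-\gamma x_1 .
$$

The first $r$ rows are the *spokes*, the others form the *rim*, and $\gamma$ is the *gain*. For $\gamma=1$ this is the incidence matrix of a wheel, with the hub column omitted. For every other gain its matroid is the whirl $\mathcal W^r$. Conversely, every real representation of $\mathcal W^r$ has this form, as one sees by taking the spokes as coordinates and scaling.

We call $A$ *basic* if one of the following holds:

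- $M(A)$ is cographic;
- $M(A)\cong M(K_5)$;
- $A$ has corank at most two;
- $A=W_r(\gamma)$ with $\gamma>0$.

**Theorem 1.** *For a real matrix $A$, the following are equivalent:*

(i) *for every $T\subseteq E$ and every orientation of $A/T$, system (1) is totally dual integral;*

(ii) *for every $T\subseteq E$ and every orientation of $A/T$, system (1) defines an integral polyhedron;*

(iii) *$M(A)$ has no minor isomorphic to $U_{2,5}$ or $M(K_{3,3})$, and $A$ has no minor $W_3(\gamma)$ with $\gamma<0$;*

(iv) *$A$ can be built from basic matrices by direct sums and 2-sums.*

Notice that $W_3(2)$ satisfies these conditions and $W_3(-1)$ does not, although the two have the same matroid.

We will use the following standard fact [16]. If $M(A)$ is binary, then it is regular, and it determines $A$ up to the identification above.

## 3. Packing directed circuits

Call $A$ *exact* if $\tau(w)=\nu(w)$ for every orientation of $A$ and every $w$. Let $A^\pm$ have the rows $a_e$ and $a_{\bar e}=-a_e$ for $e\in E$. The first two lemmas carry over to matrices the reductions that Barahona and Mahjoub [4] used for graphs.

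**Lemma 2.** *If $A$ is exact, then $\tau(w)=\nu(w)$ for all weights $w$ on the rows of $A^\pm$.*

**Proof.** Call $x$ *generic* if no row vanishes at $x$. Every solvable subsystem has a generic solution, so

$$
\tau(w)=\min_{x\text{ generic}}\ \sum\{w_f: a_fx>0\}. \tag{3}
$$

A generic $x$ violates exactly one of $e$ and $\bar e$. Hence lowering both $w_e$ and $w_{\bar e}$ by 1 lowers $\tau$ by exactly 1. It lowers $\nu$ by at least 1, since $\{e,\bar e\}$ is a directed circuit. Repeating this, we reach weights supported on one orientation of $A$. □

**Lemma 3.** *A direct sum or 2-sum of exact matrices is exact.*

**Proof.** In a direct sum, every circuit lies in one summand. So let $A$ be the 2-sum of $A_1$ and $A_2$ along $p$, and let $w$ be weights on $A^\pm$.

Give $p$ and $\bar p$ weight 0. Let $\tau_i^+$ and $\tau_i^-$ be the minimum in (3) for $A_i^\pm$ subject to $px>0$ and $px<0$, respectively. Points for $A_1$ and $A_2$ at which $px$ has the same sign can be scaled to agree on $p$, and then combined into one point for $A$. Therefore

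$$
\tau(w)=\min\{\tau_1^++\tau_2^+,\ \tau_1^-+\tau_2^-\}.
$$

Replacing $p$ by $-p$ if necessary, assume that $k=\tau_1^--\tau_1^+\geqslant0$. Then

$$
\tau(w)=\tau_1^++\min\{\tau_2^+,\ \tau_2^-+k\}. \tag{4}
$$

In $A_1^\pm$, raise the weight of $p$ to $k$. By Lemma 2 there is a packing of size $\tau_1^-$. At most $k$ of its circuits contain $p$, and at most $\tau_1^+$ avoid $p$, so both bounds are attained. In $A_2^\pm$, raise the weight of $\bar p$ to $k$ and take a packing of size $\min\{\tau_2^+,\tau_2^-+k\}$.

Pair each circuit $C_2$ of the second packing that contains $\bar p$ with its own circuit $C_1$ of the first that contains $p$. The vector $-p$ is a positive combination of the rows in $C_1\setminus\{p\}$, and $p$ is a positive combination of those in $C_2\setminus\{\bar p\}$. So the union of these two sets contains a directed circuit of $A^\pm$. These circuits, together with the circuits of both packings that avoid $p$ and $\bar p$, form a packing of size (4). □

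**Lemma 4.** *Every basic matrix is exact.*

**Proof.** If $M(A)$ is cographic, then the directed circuits of any orientation are the minimal directed cuts of a directed graph. The Lucchesi–Younger theorem [14] states that $\tau(w)=\nu(w)$ for these. For $M(K_5)$ the assertion is the theorem of [2] that (1) is totally dual integral for every orientation of $K_5$.

If the corank is at most two, then the cone of nonnegative dependencies of any orientation has at most two extreme rays. The matrix of circuit constraints in (1) is then a 0–1 matrix with at most two rows, so it is totally unimodular.

It remains to treat an orientation $A$ of $W_r(\gamma)$ with $r\geqslant 3$, $\gamma>0$ and $\gamma\ne1$. Let $A'$ be the same orientation of $W_r(1)$. Wheels are planar, so $A'$ is cographic and hence exact. Let $R$ be the rim.

Once any rim row is omitted, positive scalings of the rows and variables turn $A$ into $A'$. The two matrices therefore have the same directed circuits among the sets not containing $R$. In $A'$, the only circuit containing $R$ is $R$ itself. In $A$ the rim is a basis, and the circuits containing it have the form $R\cup\{s\}$ for a spoke $s$. In a dependency of $W_r(\gamma)$ on such a set, all variables but that of $s$ cancel within the rim. Since $\gamma>0$, the rim rows have coefficients of one sign. So if $R$ is not a directed circuit of $A'$, then $A$ and $A'$ have the same directed circuits, and we are done.

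Otherwise, after replacing $x$ by $-x$ if necessary, the rim inequalities of $A$ read

$$
x_1<x_2<\cdots<x_r<\gamma x_1 .
$$

They force all variables to be positive if $\gamma>1$, and negative if $\gamma<1$. Let $N$ be the set of spokes that demand the opposite sign. The directed circuits of $A$ arise from those of $A'$ by replacing $R$ with the sets $R\cup\{s\}$, $s\in N$. Every other directed circuit of $A'$ enters and leaves the hub once, and so contains exactly one member of $N$. Thus $N$ is a feedback set of $A$, as is every feedback set of $A'$. Writing $\tau'$ for the minimum in $A'$, we obtain

$$
\tau(w)\leqslant\min\{w(N),\tau'(w)\}.
$$

Take a maximum packing in $A'$, consisting of $j$ circuits through the hub and $\tau'(w)-j$ copies of $R$. It leaves $w(N)-j$ units of weight unused on $N$. Attach these units to as many copies of $R$ as possible, one to each, and discard the remaining copies. The result is a packing in $A$ of size $\min\{w(N),\tau'(w)\}$. □

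**Lemma 5.** *If $A$ satisfies condition* (iv), *then so does every minor of $A$.*

**Proof.** Let $A$ be a 2-sum along $p$, and let $e\in E_1$. Deleting $e$ gives the 2-sum of $A_1\setminus e$ and $A_2$, unless $p$ leaves the span of the remaining rows of $E_1$. Contracting $e$ gives the 2-sum of $A_1/e$ and $A_2$, unless $a_e$ is parallel to $p$. In both exceptional cases the result is a direct sum of minors of $A_1$ and $A_2$. Every minor of a sum is therefore a sum of minors of its parts, and it suffices to consider basic matrices.

Being cographic and having corank at most two are preserved by minors, and the proper minors of $K_5$ are planar. For $W_r(\gamma)$ we use induction on $r$, noting that $W_2(\gamma)$ has corank two. Scaling the variables moves the gain to any chosen rim row. Deleting a rim row or contracting a spoke thus has the same result as in the wheel, which is cographic. Contracting a rim row gives $W_{r-1}(\gamma)$ with a repeated spoke, and deleting a spoke gives $W_{r-1}(\gamma)$ with a subdivided rim row. Each of these is a 2-sum of $W_{r-1}(\gamma)$ and a cographic matrix with three rows. □

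## 4. Excluded minors

**Lemma 6.** *If $M(A)$ is $U_{2,5}$ or $M(K_{3,3})$, or if $A=W_3(\gamma)$ with $\gamma<0$, then $A$ has an orientation with $\nu^*(1)<2\leqslant\tau(1)$.*

**Proof.** For $U_{2,5}$, scale the rows to $(-1)^i(\cos\theta_i,\sin\theta_i)$ with $0\leqslant\theta_1<\cdots<\theta_5<\pi$. The directed circuits are $123$, $234$, $345$, $145$ and $125$. Put $z=1/3$ on every row.

For $K_{3,3}$, direct a perfect matching from one color class to the other, and direct all other edges back. Every directed circuit uses at least two matching arcs, and the three circuits of length four have no arc in common. Put $z=1/2$ on the matching.

For $W_3(\gamma)$, substitute $-x_2$ for $x_2$ and orient the rows as

$$
-x_1,\quad -x_2,\quad -x_3,\quad x_1+x_2,\quad x_2+x_3,\quad x_3+|\gamma|x_1 .
$$

There are three directed circuits, each consisting of a rim row and two spokes. Put $z=1/2$ on the spokes.

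In each case $z$ satisfies (1) and has sum less than 2, while no row lies in all directed circuits. □

The next lemma shows that whirls of positive gain cannot be extended.

**Lemma 7.** *Let $B$ have rank three and seven rows, no two parallel. Suppose that $M(B)$ has no $U_{2,5}$ minor and that six of the rows represent $\mathcal W^3$. Then some six rows of $B$ form $W_3(\gamma)$ with $\gamma<0$.*

**Proof.** View the rows as points of the real projective plane. The whirl consists of a triangle with corners $e_1,e_2,e_3$ and three noncollinear points $f_1,f_2,f_3$, where $f_i$ lies on the side opposite $e_i$. Let $\ell$ be the line $e_1e_2$, and let the line $f_1f_2$ meet $\ell$ in $q$. The points $e_1,e_2,f_3,q$ are distinct. In suitable coordinates the $e_i$ are the unit vectors and

$$
f_3=(1,-1,0),\quad f_1=(0,1,-1),\quad f_2=(-\gamma,0,1),\quad q=(1,-1/\gamma,0).
$$

This gives a criterion that applies to any labeled copy of $\mathcal W^3$:

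$$
\gamma<0\quad\text{if and only if}\quad \{e_1,e_2\}\text{ separates }\{f_3,q\}\text{ on }\ell. \tag{5}
$$

Among the three ways of splitting four points of a real projective line into two pairs, one always gives separating pairs.

Let $p$ be the seventh point. Each $f_i$ is joined to the other five points of the whirl by four lines: its side, the line $f_ie_i$, and the two lines $f_if_j$. The point $p$ lies on one of these, since otherwise contracting $f_i$ gives a $U_{2,5}$ minor.

*Case 1: $p$ lies on a side, say $\ell$.* The four lines through $f_1$ meet $\ell$ in $e_1,e_2,f_3,q$, so $p=q$. The sides of the triangle $e_3f_1f_2$ then meet $\ell$ in $e_1,e_2,p$. Deleting any one of these three points, say $u$, leaves a whirl having the other two as corners. By (5), its gain is negative if those two separate $\{u,f_3\}$. This happens for one choice of $u$.

*Case 2: $p$ lies on no side and on no line $f_if_j$.* Then $p=(p_1,p_2,p_3)$ lies on all three lines $f_ie_i$. Hence $p_2=-p_1$, $p_3=-p_2$ and $p_1=-\gamma p_3$, which gives $\gamma=-1$.

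*Case 3: $p$ lies on no side, but on a line $f_if_j$, say $f_1f_2$.* Then $p$ is on neither $f_3f_1$ nor $f_3f_2$, so it is on $f_3e_3$. Projection from $e_3$ carries the collinear points $f_2,f_1,p$ to the points $e_1,e_2,f_3$ of $\ell$. Delete one of $f_2,f_1,p$, and let $u$ be its image. What remains is a whirl whose corners are $e_3$ and the other two images. By (5), its gain is negative if those two images separate $\{u,q\}$. Again this happens for one choice of $u$. □

We need three results from matroid theory.

(a) A 3-connected regular matroid with no $M(K_{3,3})$ minor is cographic or isomorphic to $M(K_5)$ (Tutte's excluded minor theorem together with Seymour [18]).

(b) A 3-connected matroid of rank and corank at least three has a $U_{2,5}$ minor if and only if it has a $U_{3,5}$ minor (Oxley [15]).

(c) Let $M$ be a 3-connected nonbinary matroid that is not a whirl. Put $N=\mathcal W^3$ if $M$ has a $\mathcal W^3$ minor, and $N=U_{2,4}$ otherwise. Then $M$ has a 3-connected minor that is a single-element extension or coextension of a copy of $N$. This is a case of Coullard's strengthening of the splitter theorem (see [8] and [16, Section 12.3]).

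**Lemma 8.** *If $M(A)$ is 3-connected and $A$ satisfies condition* (iii), *then $A$ is basic.*

**Proof.** If $M(A)$ is binary, then it is regular and (a) applies. So suppose it is not binary. If its rank is two, then it is $U_{2,4}$, which has corank two. We may therefore assume that its rank and corank are at least three. By (b), it has no $U_{3,5}$ minor.

If $M(A)$ is a whirl, then $A=W_r(\gamma)$. Contracting $r-3$ rim rows and deleting repeated spokes gives $W_3(\gamma)$. Hence $\gamma>0$ and $A$ is basic.

Otherwise we apply (c). The only 3-connected matroids with five elements are $U_{2,5}$ and $U_{3,5}$, so $N=\mathcal W^3$. Thus $A$ has a 3-connected minor $B$ with seven rows such that $B$ or $B^*$ is an extension of a rank-three whirl. Neither $M(B)$ nor $M(B^*)$ has a $U_{2,5}$ minor. By Lemma 7, $B$ or $B^*$ has a minor $W_3(\gamma)$ with $\gamma<0$.

The dual of $W_3(\gamma)$ has the rows $x_1,x_2,x_3,\ x_1-x_2,\ x_2-x_3,\ \gamma x_3-x_1$, so it is $W_3(1/\gamma)$. In either case, then, $B$ has a rank-three whirl of negative gain as a minor, contrary to (iii). □

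**Proof of Theorem 1.** Condition (i) implies (ii), since $\nu\leqslant\nu^*\leqslant\tau$. Lemma 6 shows that (ii) implies (iii), when deleted rows are given weight 0. Lemmas 3, 4 and 5 show that (iv) implies (i).

We prove that (iii) implies (iv) by induction on the number of rows. By Lemma 8 we may assume that $M(A)$ is not 3-connected. Then $A$ is either a direct sum of smaller submatrices or a 2-sum of matrices $A_1$ and $A_2$ with $|E_1|,|E_2|\geqslant2$.

In the second case, choose a minimal set $I\subseteq E_2$ whose span contains $p$, and choose $f\in I$. The span of $I\setminus\{f\}$ meets $U_1$ only in 0. Contracting $I\setminus\{f\}$ therefore preserves the relations among the rows of $E_1$ and turns $a_f$ into a nonzero multiple of $p$. So $A_1$ is a minor of $A$, and likewise $A_2$. In both cases the parts satisfy (iii), and induction applies. □

## 5. Testing the conditions

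Conditions (i) and (ii) concern exponentially many systems, each of which may have exponentially many inequalities. The decomposition allows us to avoid examining any of them.

**Theorem 9.** *For a rational matrix $A$, the conditions of Theorem 1 can be tested in polynomial time. When they hold, a feedback set of minimum weight can be found in polynomial time for any orientation of any $A/T$.*

**Proof.** Split $A$ along 1- and 2-separations until all pieces are 3-connected. This takes polynomial time [5]. As we just saw, the pieces are minors of $A$, so they have representations of polynomial size. If all are basic, then (iv) holds. If one is not, then (iii) fails by Lemma 8.

The corank of a piece is found by elimination, and $M(K_5)$ is recognized by inspection. Seymour's algorithm [19], applied to the dual, decides whether a piece is cographic and produces the graph. In a whirl of rank at least three, the spokes are the rows lying in two 3-element circuits. Taking these rows as coordinates, we can check whether a piece has the form $W_r(\gamma)$ and read off $\gamma$.

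For the second assertion, decompose $A/T$ in the same way. Consider first a basic piece with weights on both signs of each row. The proof of Lemma 2 reduces the problem to one orientation. For a cographic piece we use Frank's algorithm [10]. For a whirl we solve the problem on the wheel and, if the rim is directed, compare the result with the set $N$ of Lemma 4. For $K_5$ we enumerate, and in corank at most two there are at most two directed circuits.

The pieces are joined in a forest. For a leaf $A_1$, compute $\tau_1^+$ and $\tau_1^-$ by placing a large weight on $\bar p$ and on $p$ in turn. Formula (4) then replaces the leaf by a single weight in the neighboring piece. Continuing in this way gives $\tau(w)$, and retracing the steps gives an optimal feedback set. □

## 6. Systems without equations

For graphs, the results of [2, 4] need no equations. The same is true for all totally unimodular matrices.

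**Corollary 10.** *Suppose $M(A)$ is regular. Then (1) is totally dual integral for every orientation of $A$ if and only if $M(A)$ has no $M(K_{3,3})$ minor.*

**Proof.** A regular matroid has no $U_{2,5}$ or $\mathcal W^3$ minor, so sufficiency follows from Theorem 1.

Conversely, suppose that $M'/I\cong M(K_{3,3})$, where $M'$ is a restriction of $M(A)$ and $I$ is independent. The dual of $M'$ is a regular matroid of rank four extending $M^*(K_{3,3})$. Write $GF(2)^4=L_1\oplus L_2$ with both summands of dimension two. Then $M^*(K_{3,3})$ is represented by the nine vectors $u+v$ with $0\neq u\in L_1$ and $0\neq v\in L_2$. Adding a nonzero vector of $L_1$ or $L_2$, and contracting one of the nine sums that involves it, gives all seven points of the Fano plane. Regularity forbids this.

So each element of $I$ is a loop of the dual or is parallel there to one of the nine. Hence $M'$ is, apart from coloops, the matroid of a subdivision of $K_{3,3}$. Direct each subdivided edge as in Lemma 6, and give all other rows weight 0. Then $\nu^*<\tau$. □

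Our first example shows that, for general matrices, conditions (i) and (ii) cannot be restricted to $T=\emptyset$.

**Example 1.** For $n\geqslant3$, let $B$ have the rows $v_i$ and $v_i\pm v_j$ $(i<j)$ in variables $v_1,\ldots,v_n$, and let $A=B^*$. Since $B$ has $W_3(-1)$ as a minor, so does $A$, and the conditions of Theorem 1 fail.

Nevertheless, $A$ is exact. Its dependencies are the vectors $Bv$, and an orientation prescribes a weak sign for every coordinate of $Bv$. The resulting cone is a face of the hyperplane arrangement of $B$. After a signed permutation of the variables, it is a face of the chamber $v_1\geqslant\cdots\geqslant v_n\geqslant0$. Its extreme rays are therefore among the vectors $\omega_k=(1,\ldots,1,0,\ldots,0)$ with $k$ ones. The forms $v_i$ and $v_i+v_j$ are nonzero on $\omega_k$ exactly when $k\geqslant i$, and $v_i-v_j$ is nonzero exactly when $i\leqslant k<j$. So the matrix of circuit constraints in (1) has consecutive ones in each column, and is totally unimodular.

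The second example shows that (ii) does not imply (i) one orientation at a time. Set systems of this kind, closely related to the triangles of $K_4$, were studied by Cornuéjols, Guenin and Margot [7]. What matters here is that this one consists of the directed circuits of a matrix.

**Example 2.** Let $A$ be an $8\times4$ matrix whose dependencies are the vectors

$$
(t-u,\ t+u,\ t-v,\ t+v,\ 2t-s+u-v,\ 2t-s-u+v,\ 2t+s+u+v,\ 2t+s-u-v).
$$

The nonnegative ones form the cone over the polytope

$$
|u|\leqslant1,\quad |v|\leqslant1,\quad |u+v|-2\leqslant s\leqslant2-|u-v|.
$$

Its eight vertices lie in pairs over the corners of the square, and give the directed circuits

$$
1378,\ \ 2478,\ \ 1456,\ \ 2356,\ \ 14678,\ \ 23578,\ \ 13568,\ \ 24567 .
$$

Any two of these meet, and no row lies in all of them. So $\nu(1)=1<\tau(1)$, and (1) is not totally dual integral.

To see that (1) defines an integral polyhedron, note that

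$$
12,\ \ 34,\ \ 57,\ \ 58,\ \ 67,\ \ 68,\ \ 145,\ \ 236,\ \ 137,\ \ 248
$$

are feedback sets. By scaling, it suffices to find a fractional packing of size 1 whenever real weights $w\geqslant0$ give each of them weight at least 1. Choose $\theta\in[0,1]$ with $\theta\leqslant w_5,w_6$ and $1-\theta\leqslant w_7,w_8$, and put $\delta=1-w_1-w_4$.

If $\delta>\theta$, use the circuits $1378$, $2478$, $2356$, $23578$ with multiplicities $w_1$, $w_4$, $\theta$, $\delta-\theta$. The symmetries $(12)(34)(56)(78)$ and $(34)(57)(68)$, the second exchanging $\theta$ with $1-\theta$, dispose of three similar cases. We may thus assume that

$$
w_1+w_4,\ w_2+w_3\geqslant1-\theta,\qquad w_1+w_3,\ w_2+w_4\geqslant\theta .
$$

Consider probability distributions on the pairs $13,24,14,23$ that use each $i\leqslant4$ with probability at most $w_i$. One of them gives $14$ and $23$ total mass at most $\theta$. Indeed, if $\delta>0$, put $w_1,w_4,\delta$ on $13,24,23$; the case $w_2+w_3<1$ is symmetric; and otherwise $13$ and $24$ suffice. By the second symmetry, another gives $14$ and $23$ total mass at least $\theta$. Some convex combination of the two gives them mass exactly $\theta$. Its probabilities, placed on $1378$, $2478$, $1456$, $2356$, form the required packing.

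## References

[1] E. Amaldi, M.E. Pfetsch and L.E. Trotter, Jr., "On the maximum feasible subsystem problem, IISs and IIS-hypergraphs", *Math. Programming* **95**, 533–554 (2003).

[2] D.L. Applegate, W. Cook and S.T. McCormick, "Integral infeasibility and testing total dual integrality", *Oper. Res. Lett.* **10**, 37–41 (1991).

[3] F. Barahona, J. Fonlupt and A.R. Mahjoub, "Compositions of graphs and polyhedra IV: Acyclic spanning subgraphs", *SIAM J. Discrete Math.* **7**, 390–402 (1994).

[4] F. Barahona and A.R. Mahjoub, "Composition in the acyclic subdigraph polytope", Report No. 85371-OR, Universität Bonn, 1985.

[5] R.E. Bixby and W.H. Cunningham, "Matroids, graphs, and 3-connectivity", in: *Graph Theory and Related Topics*, J.A. Bondy and U.S.R. Murty (eds.), Academic Press, New York, 1979, 91–103.

[6] X. Chen, G. Ding, W. Zang and Q. Zhao, "Ranking tournaments with no errors II: Minimax relation", *J. Combinatorial Theory B* **142**, 244–275 (2020).

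[7] G. Cornuéjols, B. Guenin and F. Margot, "The packing property", *Math. Programming* **89**, 113–126 (2000).

[8] C.R. Coullard and J.G. Oxley, "Extensions of Tutte's wheels-and-whirls theorem", *J. Combinatorial Theory B* **56**, 130–140 (1992).

[9] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs", *Ann. Discrete Math.* **1**, 185–204 (1977).

[10] A. Frank, "How to make a digraph strongly connected", *Combinatorica* **1**, 145–153 (1981).

[11] J. Gleeson and J. Ryan, "Identifying minimally infeasible subsystems of inequalities", *ORSA J. Computing* **2**, 61–63 (1990).

[12] B. Guenin and R. Thomas, "Packing directed circuits exactly", *Combinatorica* **31**, 397–421 (2011).

[13] K. Heuer, R. Steiner and S. Wiederrecht, "Even circuits in oriented matroids", arXiv:2010.08988 (2020).

[14] C.L. Lucchesi and D.H. Younger, "A minimax theorem for directed graphs", *J. London Math. Soc.* (2) **17**, 369–374 (1978).

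[15] J.G. Oxley, "A characterization of certain excluded-minor classes of matroids", *European J. Combinatorics* **10**, 275–279 (1989).

[16] J.G. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, Oxford, 2011.

[17] P.D. Seymour, "The matroids with the max-flow min-cut property", *J. Combinatorial Theory B* **23**, 189–222 (1977).

[18] P.D. Seymour, "Decomposition of regular matroids", *J. Combinatorial Theory B* **28**, 305–359 (1980).

[19] P.D. Seymour, "Recognizing graphic matroids", *Combinatorica* **1**, 75–78 (1981).
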